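# The largest speedup from non-reversible chains that a connectivity graph allows

Claude

*Autonomous unpublished manuscript*

***Abstract*— On a given connected graph we compare the fastest reversible Markov chain with the fastest of all chains having the same stationary distribution. Speed is measured by the $L^2$ relaxation time. We show that the largest ratio, over all positive stationary distributions, is up to absolute constant factors the largest diameter of an induced subgraph that is 2-connected or a single edge. For total variation mixing times the lower bound remains true. The upper bound then holds with an extra factor $\log(1/\pi_{\min})$, which cannot be dropped.**

## I. Introduction

Whoever designs an MCMC sampler is usually given a target distribution and a set of allowed moves, and has to decide whether to insist on reversibility. Gerencsér [1], [2] proved that on the cycle with uniform target, giving it up gains at most a constant factor. We ask which graphs impose such a limitation for *every* target, and how large the gain can be on the others.

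Let $G$ be a connected graph on a finite set $V$ with $|V|\ge2$, and let $\pi$ be a strictly positive distribution on $V$. A *chain on* $(G,\pi)$ is a discrete time Markov chain $P$ with stationary distribution $\pi$ which, in each step, stays in place or crosses an edge of $G$. Write $\Pi$ for the matrix with all rows equal to $\pi$. We use the *mixing time* and the *relaxation time*

$$t_{\rm mix}=\min\{t:\max_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le 1/8\},\qquad t_{\rm rel}=\min\{t:\|P^t-\Pi\|_{L^2(\pi)\to L^2(\pi)}\le 1/2\}.$$

For reversible chains $t_{\rm rel}$ has the order of the inverse absolute spectral gap. See [3] for its role without reversibility.

Let $T(G,\pi)$ be the smallest relaxation time of a chain on $(G,\pi)$, and let $T_{\rm rev}(G,\pi)$ be the smallest among reversible chains. Define $T^{\rm mix}$ and $T^{\rm mix}_{\rm rev}$ in the same way from the mixing time. The object of this paper is

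$$S(G)=\sup_\pi\frac{T_{\rm rev}(G,\pi)}{T(G,\pi)}.$$

Call a graph *nonseparable* if it is 2-connected or a single edge. Put

$$w(G)=\text{the largest diameter of a nonseparable induced subgraph of }G,$$

where distances are measured inside the subgraph. We prove that $S(G)$ has the order of $w(G)$.

Throughout, $w=w(G)$, and $C$ denotes absolute constants that may change from line to line. We write $\pi(g)=\sum_x\pi(x)g(x)$.

## II. Known bounds and a tool for reversible chains

Speedups have been established for a number of specific graphs, including the lifted walk of Diaconis, Holmes and Neal [4] and cycles with a few added edges [5], [6]. For mean first passage times, a "price of reversibility" on Hamiltonian graphs is estimated in [7].

Two general limitations are known. The first is the conductance argument used for lifts by Chen, Lovász and Pak [8]. It gives $T_{\rm rev}\le CT^2$, which does not bound the ratio in terms of the graph.

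The second concerns chains whose stationary flow decomposes into cycles of length at most $L$. These satisfy a sector condition, so their capacities are within a factor $O(L^2)$ of those of the symmetrized chain; see Mathieu [9] and Gaudillière and Landim [10]. This is the closest earlier result we know. Our upper bound concerns relaxation times and compares with the best reversible chain. It is linear in $w$, which satisfies $w\le L/2$ when the longest cycle of $G$ has length $L$, and it stays bounded on many graphs with arbitrarily long cycles.

Finding the best reversible chain is a semidefinite program [11]. We use its dual in the form given by Roch [12, Proposition 1]. The minimum of $1/(1-\lambda_2)$ over reversible chains on $(G,\pi)$ equals

$$\tau^*=\max\big\{\operatorname{Var}_\pi f:\ \pi(\rho^2)=1,\ \ |f(x)-f(y)|^2\le\rho(x)^2+\rho(y)^2\text{ for all edges }xy\big\}.\tag{1}$$

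Here $f:V\to\mathbb R^{|V|}$, $\rho:V\to[0,\infty)$ and $\operatorname{Var}_\pi f=\pi(|f-\pi(f)|^2)$. Making the optimal chain lazy gives $T_{\rm rev}\le2\tau^*+1$.

We also need the standard relations, valid for every chain,

$$t_{\rm rel}/2\le t_{\rm mix}\le C\,t_{\rm rel}\log(1/\pi_{\min}).\tag{2}$$

At time $t_{\rm mix}$ the operator $P^t-\Pi$ has norm at most $1/4$ on $L^\infty$ and at most $2$ on $L^1$, so interpolation gives the first inequality. The second follows by bounding total variation by the $L^2$ distance. Other standard facts on hitting times and electrical networks can be found in [13].

## III. Speedup on cycles without shortcuts

*Theorem 1:* For every connected graph $G$ with at least two vertices,

$$w(G)/32\le S(G)\le C\,w(G).$$

For mixing times, every positive $\pi$ satisfies $T^{\rm mix}_{\rm rev}\le Cw(G)\log(1/\pi_{\min})\,T^{\rm mix}$, and some $\pi$ satisfies $T^{\rm mix}_{\rm rev}\ge w(G)\,T^{\rm mix}/32$.

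So the speedup in relaxation time is bounded on a family of graphs, uniformly over all targets, exactly when $w$ is bounded on that family. Here are some examples.

- Graphs without an induced path on $k$ vertices have $w\le k-2$.
- A tree with one more vertex joined to everything has $w\le2$, although its diameter before the addition and its cycles afterwards can be arbitrarily long.
- The square of a path has no induced cycle longer than a triangle, yet it allows a speedup linear in its size.
- The cycle also allows a linear speedup, so the limitation found in [1] depends on the uniform target.

We prove the lower bounds now and the upper bounds in Sections IV and V.

*Proof of the lower bounds:* We may assume $w\ge2$. Take $u,v$ at distance $w$ in a 2-connected induced subgraph. Let $Z$ be a shortest cycle through $u$ and $v$ in that subgraph. It consists of two paths $x_0,x_1,\dots$ and $y_0,y_1,\dots$ from $u$ to $v$.

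By minimality neither path has a chord. Also, there is no pair of edges $x_iy_j$, $x_{i'}y_{j'}$ between inner vertices with $i<i'$ and $j'\le j-2$. Indeed, $x_0\dots x_iy_j\dots v$ and $y_0\dots y_{j'}x_{i'}\dots v$ would form a shorter cycle. The same holds with the two paths exchanged.

First we find many small cuts in $G[Z]$. Let $V_0=\{u\}$. Given $V_{k-1}$, let $i_k$ and $j_k$ be the largest indices for which $x_{i_k}$ and $y_{j_k}$ have a neighbor in $V_{k-1}$, and put

$$V_k=\{x_0,\dots,x_{i_k},y_0,\dots,y_{j_k}\},\qquad S_k=\{x_{i_k},y_{j_k}\}.$$

We claim that for $1\le k\le w-1$, the set $S_k$ is within distance $k$ of $u$, and every edge of $G[Z]$ leaving $V_k$ starts in $S_k$. In particular $v\notin V_k$.

This is clear for $k=1$. For larger $k$, both vertices of $S_k$ lie outside $V_{k-1}$, so by induction they have neighbors in $S_{k-1}$. This gives the distance bound. Now suppose that an edge leaves $V_k$ from $x_i$ with $i<i_k$. Its other end is an inner vertex $y_j$ with $j>j_k$. All neighbors of $V_{k-1}$ lie in $V_k$, so $i>i_{k-1}$. Hence $x_{i_k}$ is not adjacent to $x_{i_{k-1}}$, and must be adjacent to $y_{j_{k-1}}$. Since $j_{k-1}\le j-2$, we have a forbidden pair. The case of the other path is symmetric.

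Next we define the chain. Send flow $\varepsilon$ around $Z$. Connect the remaining vertices to $Z$ by a forest rooted in $Z$, and send flow $\varepsilon^2$ in both directions along its edges. For $x\ne u,v$ let $\pi(x)$ be the total flow out of $x$, and split the remaining mass equally between $u$ and $v$. Let $\pi(x)P(x,y)$ be the flow from $x$ to $y$, so that holding occurs only at $u$ and $v$.

Keep $G$ fixed and let $\varepsilon\to0$. The chain reaches $\{u,v\}$ in bounded expected time. Started there, it is elsewhere at any given time with probability $O(\varepsilon)$. Watched on $\{u,v\}$, it switches with probability $(2+o(1))\varepsilon$ per step. Its distance from $\pi$ at time $\lfloor1/\varepsilon\rfloor$ therefore tends to $e^{-4}/2$. Thus $t_{\rm mix}\le1/\varepsilon$ and $t_{\rm rel}\le2/\varepsilon$ for small $\varepsilon$.

Finally, let $f(x)=\#\{0\le k<w:x\notin V_k\}$ on $Z$, and $f=0$ elsewhere. Then $\operatorname{Var}_\pi f\to w^2/4$. Along an edge of $G[Z]$ the function $f$ changes by at most one, and only if the edge meets $S_1\cup\dots\cup S_{w-1}$. So its Dirichlet form is at most $2(w-1)\varepsilon+O(\varepsilon^2)$ for every reversible chain on $(G,\pi)$. For small $\varepsilon$ all these chains have $1-\lambda_2\le8\varepsilon/w$, and hence $t_{\rm rel}\ge w/(16\varepsilon)$. Together with (2) this proves both lower bounds. ∎

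## IV. A capacity bound without reversibility

The main step towards the upper bound is a substitute for the Dirichlet principle.

In this section $G$ is any finite graph with a root $a$. A *circulation* is a function $Q\ge0$ on ordered pairs of adjacent vertices such that $Q(x):=\sum_yQ(x,y)=\sum_yQ(y,x)$ for all $x$. Directed paths and walks use only pairs with $Q>0$. We also take killing rates $\kappa\ge0$ with $\kappa(a)=0$, and call $x$ a *killing site* if $\kappa(x)>0$.

The set $U$ of vertices reachable from $a$ is strongly connected, and no flow enters or leaves it. Define a matrix $L$ on $U$ by

$$L(x,x)=Q(x)+\kappa(x),\qquad L(x,y)=-Q(x,y)\quad(x\ne y).$$

Let $p$ be the unique function on $U$ with $p(a)=1$ and $Lp=0$ off $a$. It is the probability that the walk with jump rates $Q$ and killing rates $\kappa$ reaches $a$ alive. Define $p^*$ in the same way from $L^{\mathsf T}$, which corresponds to the reversed circulation. Both functions take values in $(0,1]$. Put

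$$\operatorname{Cap}(Q,\kappa)=(Lp)(a)=p^{*\mathsf T}Lp.$$

For a function $c$ and a subgraph $Z$, we write $c(Z)$ for the sum of $c$ over the vertices of $Z$.

*Lemma 2:* Let $F,c\ge0$ be functions on the vertices such that

$$(F(x)-F(y))^2\le c(Z)\quad\text{for every nonseparable subgraph }Z\text{ and all }x,y\in Z.\tag{3}$$

Then, with $K=1000$, all $Q$ and $\kappa$ satisfy

$$F(a)^2\operatorname{Cap}(Q,\kappa)\le\sum_x\kappa(x)F(x)^2+K\sum_xQ(x)c(x).$$

The idea is to look at a network that violates this inequality as much as possible. In such a network, the cost of each closed walk equals the area it encloses in the $(p,p^*)$ plane. We use this to grow a nonseparable subgraph that is too cheap for (3).

*Proof:* By adding a small constant we may assume $F,c>0$. The pairs $(Q,\kappa)$ for which the right-hand side equals $1$ then form a compact set.

The capacity is continuous in $(Q,\kappa)$. Indeed, extend $p$ by zero outside $U$. Along a convergent sequence of networks, every limit point of these functions solves the limiting equations, whose solution on the limiting set $U$ is unique.

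So the left-hand side attains a maximum $\lambda$ on our compact set. Suppose that $\lambda>1$, and fix a maximizer.

*Optimality conditions.* The vectors $Lp$ and $L^{\mathsf T}p^*$ vanish off $a$, while $p(a)$ and $p^*(a)$ are fixed. Hence the first variation of the capacity is $p^{*\mathsf T}(\delta L)p$. Both sides of the inequality are homogeneous of degree one, so varying $\kappa(x)$ gives

$$F(a)^2p(x)p^*(x)\le\lambda F(x)^2\qquad(x\in U),$$

with equality at killing sites. For $x=a$ this inequality holds because $\lambda>1$. We may also add or subtract a small flow along any closed directed walk $W$ in $U$, which gives

$$F(a)^2\sum_{(x,y)\in W}p^*(x)(p(x)-p(y))=\lambda K\sum_{(x,y)\in W}c(x).$$

Since the capacity is positive, $U$ contains a killing site. Choose one, $b$, at which $pp^*$ is smallest. Put $q=p/p(b)$ and $q^*=p^*/p^*(b)$. Divide $F$ by $F(b)$ and $c$ by $F(b)^2$, which preserves (3). Now $F(b)=q(b)=q^*(b)=1$, and

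$$qq^*\le F^2\ \text{ on }U,\qquad qq^*\ge1\ \text{ at killing sites in }U,\tag{4}$$

$$K\sum_{(x,y)\in W}c(x)=\sum_{(x,y)\in W}q^*(x)(q(x)-q(y)).\tag{5}$$

*Monotone paths.* For every $x\in U$ the following directed paths exist.

1. A path from $x$ to $a$ along which $q$ does not decrease.
2. If $q(x)<1$, a path from $x$ to a killing site along which $q$ does not increase.
3. A path from $a$ to $x$ along which $q^*$ does not increase.
4. If $q^*(x)<1$, a path from a killing site to $x$ along which $q^*$ does not decrease.

To obtain path 1, consider the vertices reachable from $x$ by nondecreasing paths. If $a$ is not among them, the equation $Lp=0$ shows that those with the largest value of $q$ are closed under directed steps. This contradicts strong connectivity.

For path 2, argue in the same way with nonincreasing paths and the smallest value. Such paths avoid $a$, as $q(a)\ge1$. Paths 3 and 4 follow by reversing the circulation.

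Let $W_x$ be the closed walk formed by paths 3 and 1 for $x$.

*The area estimate.* Call a closed directed walk *simple to measure* if it consists of at most three pieces, each monotone in $q$ or in $q^*$. For a subgraph $Z$ on vertices of $U$ with $b\in Z$, define

$$M=\max_Z\max(q,1/q^*),\qquad M^*=\max_Z\max(q^*,1/q),\qquad\Delta(Z)=\sqrt{MM^*}-1\ge0.$$

On $Z$ the values of $q$ and $q^*$ lie in intervals of lengths $\alpha=M-1/M^*$ and $\beta=M^*-1/M$. These satisfy

$$\alpha\beta=\frac{(MM^*-1)^2}{MM^*}\le4\Delta(Z)^2.$$

The right-hand side of (5) does not change if we add constants to $q$ and $q^*$, so we may move these intervals to $[0,\alpha]$ and $[0,\beta]$. A piece monotone in $q$ then contributes at most $\alpha\beta$. By summation by parts, a piece monotone in $q^*$ contributes at most $2\alpha\beta$. Thus a walk $W$ in $Z$ that is simple to measure satisfies

$$\sum_{(x,y)\in W}c(x)\le24\Delta(Z)^2/K.\tag{6}$$

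Recall that a *block* of a graph is a maximal nonseparable subgraph. A walk that leaves a block can return only through the vertex where it left. So, in any graph containing a walk that is simple to measure, the steps of the walk inside a given block again form such a walk, possibly empty.

*Growing a block.* Let $Z\ni b$ be a nonseparable subgraph on vertices of $U$. We construct a nonseparable $Z'\supseteq Z$ with

$$\Delta(Z)^2\le c(Z')\le c(Z)+120\Delta(Z')^2/K.\tag{7}$$

Let $M$ be attained at $z\in Z$. If $q(z)=M$, put $z'=z$ and let $\zeta$ be the trivial path. Otherwise $q^*(z)=1/M<1$, and we let $\zeta$ be path 4, from a killing site $z'$ to $z$. In this case $q^*\le1/M$ along $\zeta$, so $q(z')\ge M$ by (4).

Take two closed walks: $W_{z'}$, and the walk formed by path 3 to $z'$, then $\zeta$, then path 1 from $z$. Take two more for $M^*$, with the roles of $q$ and $q^*$ exchanged and the directions reversed. Add $W_b$ as a fifth. All five walks are simple to measure.

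Let $Z'$ be the block containing $Z$ in the union of $Z$ and these walks. Every new vertex of $Z'$ lies on the part of one of the walks inside $Z'$. So (6) gives the second inequality in (7).

There is a vertex $g\in Z'$ that lies on every walk between $a$ and $Z'$ in this union, with $g=a$ if $a\in Z'$. It lies on both halves of $W_b$, so $q(g)\ge1$ and $q^*(g)\ge1$.

The vertex $g$ also lies on $\zeta$ or on path 1 from $z'$, because together these join $z$ to $a$. If $\zeta$ is nontrivial, then $q^*<1$ along it, so $g\notin\zeta$. In either case $g$ lies on path 1 from $z'$, and therefore $q(g)\ge q(z')\ge M$. Symmetrically, $q^*(g)\ge M^*$.

By (4) we get $F(g)\ge1+\Delta(Z)$, whereas $F(b)=1$. Now (3) gives the first inequality in (7).

*The contradiction.* Let $Z_0$ be a block containing $b$ of the graph traced by $W_b$. Put $Z_{k+1}=Z_k'$ and $\Delta_k=\Delta(Z_k)$. By (6) we have $0<c(Z_0)\le24\Delta_0^2/K$, so $\Delta_0>0$.

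The graph is finite, so there is a first $k$ with $\Delta_{k+1}\le2\Delta_k$. For this $k$, (7) gives

$$\Delta_k^2\le c(Z_{k+1})\le\frac{120}{K}\sum_{j=0}^{k+1}\Delta_j^2\le\frac{120}{K}\Big(\frac43+4\Big)\Delta_k^2=\frac{640}{K}\Delta_k^2.$$

This is impossible. ∎

## V. No larger speedup is possible

Fix a chain $P$ on $(G,\pi)$ with $t=t_{\rm rel}<\infty$, and let $X_0,X_1,\dots$ be its stationary trajectory. Fix $\rho:V\to[0,\infty)$ and put

$$\sigma^2=t\,\pi(\rho^2).$$

In view of (1), our aim is to bound $\operatorname{Var}_\pi f$ by $Cw\sigma^2$. We first control the distance from a connected set that is visited often. Then we find such a set on which $f$ is nearly constant.

For a nonempty set $J$, let $D_J(x)$ be the minimum, over paths from $x$ to $J$, of the sum of $\rho$ over the vertices of the path outside $J$.

*Lemma 3:* If $G[J]$ is connected and $X_0,\dots,X_t$ meets $J$ with probability at least $1/8$, then $\pi(D_J^2)\le Cw\sigma^2$.

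*Proof:* We use Maz'ya's truncation method [14]. Write $D=D_J$ and $I_x=[D(x)-\rho(x),D(x)]$. The intervals of adjacent vertices intersect.

For $r=2^k$ with $k\in\mathbb Z$, put $A=\{D\le r\}$ and $B=\{D\ge2r\}$. The set $A$ is connected and contains $J$. Let $\rho_r(x)$ be the length of $I_x\cap[r,2r]$, and let $F(x)$ be the length of $[r,2r]\cap(D(x),\infty)$. Then $F=r$ and $\rho_r=0$ on $A$, while $F=0$ on $B$. Also $\sum_r\rho_r^2\le\rho^2$.

We check (3) for $c=(w+1)\rho_r^2$. Two vertices $x,y$ of a nonseparable subgraph $Z$ are joined in $G[Z]$ by a path with at most $w+1$ vertices. The intervals of these vertices cover the interval between $D(x)$ and $D(y)$. Hence $|F(x)-F(y)|$ is at most the sum of $\rho_r$ along the path, and (3) follows by Cauchy–Schwarz.

Condition (3) remains true after contracting $A$ to a root $a$ with $c(a)=0$. Since $F$ is largest at $a$, it suffices to compare $a$ with another vertex on an edge or cycle through $a$. Such an edge comes from an edge of $G$. Such a cycle can be completed inside $A$ to a cycle of $G$ with the same cost.

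Apply Lemma 2 to the contracted circulation $\pi(x)P(x,y)$, with loops removed, and let $\kappa$ tend to infinity on $B$ and vanish elsewhere. With $\tau$ denoting hitting times and $\tau^+$ return times, we get

$$r^2\operatorname{cap}(A,B)\le K(w+1)\,\pi(\rho_r^2),\qquad\operatorname{cap}(A,B):=\sum_{x\in A}\pi(x)\mathbb P_x(\tau_B<\tau_A^+).\tag{8}$$

Next we bound this capacity from below. Let $N$ be $P$ with the rows and columns of $J$ set to zero. Our assumption says that $\|\Pi N^t\Pi\|\le7/8$ on $L^2(\pi)$. Entrywise we have $0\le N^{11t}\le P^{5t}N^tP^{5t}$, so

$$\|N^{11t}\|\le\frac78+2\cdot2^{-5}=\frac{15}{16},\qquad\Big\|\sum_{j\ge0}N^j\Big\|\le176t.$$

By Markov's inequality there is a set $B'\subseteq B$ with $\pi(B')\ge\pi(B)/2$, from each point of which the expected number of visits to $B$ before $\tau_J$ is at most $352t$. Kac's formula now gives

$$\pi(B')=\sum_{x\in A}\pi(x)\,\mathbb E_x\#\{s<\tau_A^+:X_s\in B'\}\le352t\operatorname{cap}(A,B).$$

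Combine this with (8) and sum over $r$, using $D^2\le16\sum_r r^2\mathbf 1\{D\ge2r\}$. ∎

*Lemma 4:* If $f$ takes values in a Euclidean space and $|f(x)-f(y)|\le\rho(x)+\rho(y)$ for all edges $xy$, then $\operatorname{Var}_\pi f\le Cw\sigma^2$.

*Proof:* Call a set *heavy* if its mass exceeds $1/2$. A set $E$ that is not heavy satisfies

$$\mathbb P(X_0,X_t\in E)\le\pi(E)^2+\tfrac12\pi(E)(1-\pi(E))\le\tfrac34\pi(E).$$

Consequently, for any $Y\subseteq V$ such that $G[Y]$ has no heavy component,

$$\mathbb P\big(X_0\text{ and }X_t\text{ lie in the same component of }G[Y]\big)\le3/4.\tag{9}$$

We may assume $\sigma>0$. Put $\theta=\Lambda\sigma\sqrt w$, where $\Lambda$ is a large absolute constant. With probability at least $1-2/\Lambda^2$,

$$w\sum_{s=0}^t\rho(X_s)^2\le\theta^2,\tag{10}$$

and then the trajectory stays in $V'=\{\rho\le\theta\}$. By (9), $G[V']$ has a heavy component $G'$. Let $d$ be the path distance in $G'$ with edge lengths $\rho(x)+\rho(y)\le2\theta$. Note that $|f(x)-f(y)|\le d(x,y)$.

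*Two sets close to most vertices.* Fix $o\in G'$ and let $h=d(o,\cdot)$. Let $m$ be the largest value of $h$ for which $\{h\ge m\}$ induces a subgraph with a heavy component, and call this component $\Gamma$.

The set $A=\{h\le m\}$ is connected, and $G[V'\setminus A]$ has no heavy component. By (9) and (10), the trajectory meets $A$ with probability at least $1/4-2/\Lambda^2\ge1/8$. So Lemma 3 applies to both $A$ and $\Gamma$.

Call $x$ *good* if $D_A(x)\le\theta$ and $D_\Gamma(x)\le\theta$. The other vertices have total mass at most $C/\Lambda^2$. A good vertex lies in $G'$ and is within $d$-distance $3\theta$ of both $A$ and $\Gamma$.

*Cheap paths between good vertices.* Let $x,y$ be good vertices joined by a path $R$ with $w\sum_{z\in R}\rho(z)^2\le\theta^2$. We claim that $d(x,y)\le28\theta$.

We start with a bottleneck property, similar to Manning's criterion for quasi-trees [15]: *every walk $R'$ from $x$ to $y$ in $G'$ passes within distance $3\theta$ of every $z\in R$.*

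Indeed, if $z\notin R'$, follow $R$ from $z$ in both directions until it meets $R'$, and close up inside $R'$ to get a cycle. In the subgraph induced by this cycle, a shortest path from $z$ to $R'$ has at most $w$ edges. All its vertices except the last lie on $R$. By Cauchy–Schwarz its $d$-length is at most $2\theta+\theta$.

Now suppose that $d(x,y)>28\theta$. Edges have length at most $2\theta$, so some $z\in R$ is at distance at least $13\theta$ from both $x$ and $y$.

Consider first a walk that goes from $x$ to $\Gamma$ by a geodesic, continues inside $\Gamma$, and ends with a geodesic from $\Gamma$ to $y$. The two geodesics have length at most $3\theta$, so they stay far from $z$. Thus $z$ is within $3\theta$ of $\Gamma$, and $h(z)\ge m-3\theta$.

Consider next the walk along geodesics from $x$ to $o$ and from $o$ to $y$. It contains a vertex $z'$ within $3\theta$ of $z$, say on the first geodesic. Then

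$$d(z',x)=h(x)-h(z')\le(m+3\theta)-(m-6\theta)=9\theta.$$

This gives $d(z,x)\le12\theta$, a contradiction, and the claim follows.

Apply the claim to the loop erasure of $X_0,\dots,X_t$, using (10). We can fix $\Lambda$ so that

$$\mathbb P\big(X_0,X_t\in G'\text{ and }d(X_0,X_t)\le28\theta\big)\ge0.99.\tag{11}$$

*A heavy connected set on which $f$ is nearly constant.* Put $r=280\theta$. The Gaussian kernel $k(x,y)=\exp(-|f(x)-f(y)|^2/r^2)$ is positive semidefinite. So there are unit vectors $\varphi(x)$ whose inner products are $k(x,y)$. By the definition of $t$ and by (11),

$$\sum_{x,y}\pi(x)\pi(y)(1-k(x,y))=\operatorname{Var}_\pi\varphi\le\mathbb E|\varphi(X_0)-\varphi(X_t)|^2\le2(0.01+0.01).$$

Hence some vertex $x_0$ satisfies $\pi(\{|f-f(x_0)|>r\})\le0.04/(1-e^{-1})<0.07$.

Let $Y=\{x\in G':|f(x)-f(x_0)|\le2r\}$. By (11), with probability at least $0.92$ a geodesic from $X_0$ to $X_t$ stays in $Y$. So (9) provides a heavy component $J$ of $G[Y]$. Every $x\in V$ satisfies

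$$|f(x)-f(x_0)|\le2D_J(x)+\theta+2r.$$

One more application of Lemma 3 gives $\operatorname{Var}_\pi f\le\pi(|f-f(x_0)|^2)\le Cw\sigma^2$. ∎

*Proof of the upper bounds in Theorem 1:* Take a chain with $t_{\rm rel}=T(G,\pi)$. Every pair $f,\rho$ allowed in (1) satisfies the assumption of Lemma 4, with $\sigma^2=T(G,\pi)$. Thus $\tau^*\le CwT$, and so $T_{\rm rev}\le CwT$. The bound for mixing times follows from (2). ∎

## VI. The logarithm cannot be dropped

For mixing times the worst starting point may have very small mass. This allows an unbounded speedup even when $w$ is bounded.

*Proposition 5:* For all large $k$ there are $G$ and $\pi$ with $w(G)\le3$, $\log(1/\pi_{\min})=O(k\log k)$ and $T^{\rm mix}_{\rm rev}\ge kT^{\rm mix}/C$.

*Proof:* Put $\ell=4k^2$ and $\delta=k^{-5}$. Start with a vertex $z_0$. For $j=1,\dots,k$, add a *level* consisting of a path $L_j$ with $\ell$ edges from $z_j$ to $e_j$, and a leaf $m_j$ attached to $z_j$. Join $z_{j-1}$ to every vertex of $L_j$. Join $e_j$ to $z_0$ and to every vertex of $L_1,\dots,L_{j-1}$.

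Consider a cycle whose highest level is $j$. If its only vertex in $L_j$ is $e_j$, then $e_j$ is adjacent to all its other vertices. Otherwise it contains $z_{j-1}$, and either it lies in $L_j\cup\{z_{j-1}\}$ or it also contains $e_j$. In each case one vertex, or two adjacent vertices, dominate the cycle. So $w\le3$.

For each $j$, send flow $\delta^j$ through $z_0,z_1,\dots,z_j$, along $L_j$ and back to $z_0$. Also send flow $\delta^j$ in both directions along $z_jm_j$. On the paths let $\pi$ be the outflow, so that $\pi(z_j)\le3\delta^j$. Put $\pi(m_j)=\ell\delta^j$, and give the remaining mass $1-o(1)$ to $z_0$.

From $z_j$, the resulting chain moves along $L_j$ with probability at least $1/3$, and then goes straight to $z_0$. It therefore hits $z_0$ in expected time $O(\ell)$ from every vertex. Started at $z_0$, it is there with probability $1-o(1)$ at any given time. Hence $T^{\rm mix}=O(\ell)$.

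Now take an irreducible reversible chain and put $H=\max_x\mathbb E_x\tau_{z_0}$, so that $H\le2t_{\rm mix}$. It suffices to show $H\ge k\ell/6$, so we may assume $H\le k\ell$.

Let $R_j\ge1/\pi(z_j)$ be the effective resistance between $z_j$ and $z_0$. Starting from $z_j$, the expected time spent at $y$ before $\tau_{z_0}$ is at most $\pi(y)R_j$, with equality for $y=z_j$ and $y=m_j$. So the expected time at $m_j$ is at least $\ell/3$, and $R_j\le k\delta^{-j}$.

To get from $z_j$ to $z_0$ while avoiding $z_{j-1}$, the chain must visit a higher level or traverse $L_j$ along its own edges. The first event has probability at most $R_j\cdot O(\ell\delta^{j+1})=O(k^{-2})$. The path $L_j$ has effective conductance at most $\delta^j/\ell$, so the second has probability at most $R_j\delta^j/\ell\le1/(4k)$.

Thus, from $z_k$, the chain visits every $z_j$ before $z_0$ with probability at least $1/2$. Summing the expected times at the leaves gives $H\ge k\ell/6$. ∎

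## VII. Conclusions

We determined, up to absolute constants, the largest improvement in relaxation time that non-reversible chains can give on a fixed graph. A large improvement is possible for some target exactly when the graph has a cycle whose vertices induce a subgraph of large diameter.

The upper bound holds for each target, including the uniform one. The lower bound uses a strongly non-uniform target, and the cycle shows that it can fail for a prescribed one. A characterization of the graphs that allow no speedup for uniform sampling remains open.
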